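# WHICH GENERALIZED SMOOTHNESS CONDITIONS ARE RIEMANNIAN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work we determine which ℓ-smoothness conditions are equivalent to a bound on a Riemannian Hessian. Such an equivalence was recently found for $(L_0,L_1)$-smoothness. We allow any metric given by a smooth function of the point, the objective value and finitely many derivatives, and require that the two smoothness constants control each other. In dimension at least two, such a metric exists if and only if ℓ is uniformly subquadratic: $\ell(\lambda r)\le C\lambda^{2-\delta}\ell(r)$ for some $C,\delta>0$ and all $\lambda\ge1$, $r>0$. We determine the least possible loss in the constants up to an absolute factor. If ℓ-smoothness is only required to imply Riemannian smoothness, a metric that detects Euclidean stationarity exists exactly when ℓ grows at most quadratically. Finally, the layer-wise Hessian form of $(L_0,L_1)$-smoothness admits no such equivalence once there are two layers.

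## 1 INTRODUCTION

Generalized smoothness conditions allow the curvature of an objective to grow with its gradient. Given a continuous non-decreasing function $\ell:\mathbb R_{\ge0}\to\mathbb R_{>0}$, Li et al. (2023) call $f:\mathbb R^n\to\mathbb R$ ℓ-smooth when
$$\|\operatorname{Hess}f(x)\|\le\ell(|\operatorname{grad}f(x)|)\quad\text{for all }x.\tag{1}$$
Affine ℓ gives the $(L_0,L_1)$-smoothness of Zhang et al. (2020).

Flynn et al. (2026, Theorem 4.5) discovered that the affine case is ordinary smoothness in another geometry. For $C^\infty$ functions, it is equivalent to boundedness of the Riemannian Hessian in the metric
$$g=(1+|\operatorname{grad}f|^2)^{1/2}g^{\rm Euc}.\tag{2}$$
Does every condition (1) have a description of this kind? There is considerable freedom in looking for one. The metric could be anisotropic, depend on position like the warped products of the same paper, or involve the loss and its higher derivatives. We prove lower bounds that cover all of these choices, and give conformal metrics that match them.

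**Contributions.** We consider metrics computed smoothly from the point and finitely many derivatives of $f$, with constants that are uniform over $f$ (Definitions 2.1 and 4.1). For $n\ge2$ we prove the following.

- Condition (1) has a Riemannian characterization exactly when
$$\Lambda(\ell)=\sup_{r>0}\frac{\ell(r)}{r^2}\,\Phi(r)<\infty,\qquad\text{where }\ \Phi(r)=\int_0^r\frac{s\,ds}{\ell(s)}.\tag{3}$$
The least distortion between the two smoothness constants lies between $\Lambda/(1+\pi)$ and $5\Lambda$ (Theorem 4.2).
- Suppose a choice of metric makes all ℓ-smooth functions $L$-smooth. Then for every $r>0$, some gradient of Euclidean norm $r$ has squared Riemannian norm at most $2Lr^2/\ell(r)$ (Theorem 5.1). For metrics depending only on the gradient, this gives an iteration lower bound for Riemannian gradient descent with steps at most $2/L$.
- With at least two layers, the layer-wise version of (1) has no Riemannian characterization for any unbounded ℓ satisfying (3). This includes $\ell(r)=1+r$ (Theorem 6.1).

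## 2 BACKGROUND

Objectives are $C^\infty$ functions on $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a positive definite matrix $P$, a vector $w$ and a symmetric matrix $A$, set
$$|w|_P=(w^TPw)^{1/2},\qquad\|A\|_P=\|P^{-1/2}AP^{-1/2}\|.$$
Without a superscript, grad and Hess are Euclidean. A metric $g$ has gradient $v=g^{-1}\operatorname{grad}f$ and Levi-Civita Hessian (Lee, 2018)
$$(\operatorname{Hess}^gf)_{ij}=\partial_{ij}f-\tfrac12\sum_lv_l\,(\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij}).\tag{4}$$
When $g=e^{2h}g^{\rm Euc}$ and $y=\operatorname{grad}f$, this becomes
$$\operatorname{Hess}^gf=\operatorname{Hess}f-y(\operatorname{grad}h)^T-(\operatorname{grad}h)y^T+(y\cdot\operatorname{grad}h)I.\tag{5}$$

The dependence of the metric on $f$ has to be restricted somehow, since otherwise one could test (1) first and choose the metric afterwards. We require a local formula.

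**Definition 2.1.** A **metric rule** of order $k\ge1$ is a smooth map $G(x,t,y,D_2,\dots,D_k)$ into the positive definite matrices, where $x,y\in\mathbb R^n$, $t\in\mathbb R$, and $D_j$ ranges over symmetric $j$-tensors. It assigns to $f$ the metric
$$g_f(x)=G\big(x,f(x),\operatorname{grad}f(x),\nabla^2f(x),\dots,\nabla^kf(x)\big)$$
and the Riemannian smoothness constant $R_G(f)=\sup_x\|\operatorname{Hess}^{g_f}f(x)\|_{g_f(x)}$.

Every fixed metric on $\mathbb R^n$ is a rule. So are (2), the graph metric $I+yy^T$, and $I+D_2^2$. We assume neither completeness nor any symmetry.

## 3 RELATED WORK

**Generalized smoothness.** The nonconvex analysis of Li et al. (2023) requires $\ell(r)=o(r^2)$. Tyurin (2025) reaches quadratic ℓ with gradient-dependent step sizes, and superquadratic ℓ when gradients are bounded. Liu et al. (2024) introduce an anisotropic $(L_0,L_1)$ condition, whose infinitesimal form we study in Section 6.

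**Geometric characterizations.** The closest result is the equivalence of Flynn et al. (2026), which treats affine ℓ and the metric (2). The positive half of Theorem 4.2 adapts their computation to a different conformal factor. We know of no earlier obstruction to such equivalences. Elshiaty & Petra (2026) characterize relative smoothness using a dual connection, whereas our results concern the Levi-Civita connection.

**Techniques.** The logarithmic cutoff in Lemma A.1 is a standard device. Its use to obtain pointwise inequalities is in the spirit of the $L^\infty$ non-inequalities of de Leeuw & Mirkil (1964). The equivalence of (iii) and (iv) below is of the classical type found in Bari & Stechkin (1956). Our penalization arguments follow the idea of Ekeland (1974).

## 4 FUNCTION CLASSES

Split $y\in\mathbb R^n$ into blocks $y_i\in\mathbb R^{n_i}$, $1\le i\le b$. We use two matrix-valued bounds on the Hessian:
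$$H_\ell(y)=\ell(|y|)I,\qquad H_\ell^{\rm lay}(y)=\operatorname{diag}\big(\ell(|y_1|)I_{n_1},\dots,\ell(|y_b|)I_{n_b}\big).$$
For either choice of $H$, let
$$E_H(f)=\sup_x\|\operatorname{Hess}f(x)\|_{H(\operatorname{grad}f(x))}.$$
Thus (1) says that $E_{H_\ell}(f)\le1$.

**Definition 4.1.** A rule $G$ **certifies** $H$ if $R_G$ is bounded on every family of functions on which $E_H$ is bounded. It **characterizes** $H$ if the converse also holds. It has **distortion** at most $L/\kappa$, for constants $0<\kappa\le L<\infty$, if
$$\kappa E_H(f)\le R_G(f)\le LE_H(f)\quad\text{for all }f.\tag{6}$$

In these terms, the proof of Flynn et al. shows that (2) characterizes $H_{1+r}$.

**Theorem 4.2.** *Let $n\ge2$. The following are equivalent.*

*(i) Some metric rule characterizes $H_\ell$.*

*(ii) Some metric rule independent of $x$ and $t$ has the property that $R_G(f)<\infty$ if and only if $f$ is $K\ell$-smooth for some $K$.*

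*(iii) $\Lambda(\ell)<\infty$.*

*(iv) There are $C,\delta>0$ such that $\ell(\lambda r)\le C\lambda^{2-\delta}\ell(r)$ for all $\lambda\ge1$ and $r>0$.*

*When these hold, every rule has distortion at least $\Lambda/(1+\pi)$. A conformal rule $G=a(|y|)I$, whose metrics are complete, has distortion at most $5\Lambda$.*

Statement (ii) is the direct analogue of the theorem of Flynn et al., and asks for no uniformity in the constants.

For $\ell(r)=L_0+L_1r^\rho$ with $L_0,L_1>0$ and $0\le\rho<2$, we have $\Lambda=1/(2-\rho)$. The optimal distortion therefore diverges at exactly this rate as $\rho\uparrow2$, and no characterization exists for $\rho\ge2$. Subquadratic growth alone is insufficient: $\ell(r)=1+r^2/\log(e+r)$ is $o(r^2)$ but has $\Lambda=\infty$.

The hypothesis on the dimension is necessary.

**Proposition 4.3.** *If $n=1$, every $H_\ell$ is characterized by a rule of distortion at most $5/4$.*

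The failure of the obvious candidates can be seen directly. Let $r=|\operatorname{grad}f|$ and $u=\operatorname{grad}f/r$, and suppose that $\operatorname{Hess}f$ is a multiple of $I-2uu^T$. By (5), passing to the metric $a(r)g^{\rm Euc}$ multiplies this Hessian by $1-ra'/(2a)$. For $a=(1+r^2)^{\rho/2}$, the factor tends to zero when $\rho=2$ and vanishes at a finite $r$ when $\rho>2$.

To exclude every other rule, we first show that a certifying rule cannot use derivatives beyond the gradient. We then study the squared Riemannian gradient norm
$$N(x,t,y)=y^TG(x,t,y)^{-1}y.\tag{7}$$
A characterization forces $|\nabla_yN|$ to be comparable to $|y|/\ell(|y|)$. Hence $N$ reaches the order of $\Phi(r)$ on the sphere $|y|=r$. Integrating the Riemannian Laplacian over that sphere shows that $N$ is also at most of order $r^2/\ell(r)$. Comparing the two bounds gives (3).

## 5 OPTIMIZATION ANALYSIS

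A convergence proof needs only certification. The next bound applies under this weaker requirement. By Proposition A.2, the quantity (7) is defined for every certifying rule.

**Theorem 5.1.** *Let $n\ge2$, let $G$ certify $H_\ell$, and let $L=\sup\{R_G(f):f\text{ is }\ell\text{-smooth}\}$. For all $x,t$ and $r>0$,*
$$\min_{|y|=r}N(x,t,y)\le\frac n{n-1}\,\frac{Lr^2}{\ell(r)}.$$

For a complete metric and initial gap $\Delta$, the usual analysis of $j$ Riemannian gradient steps produces an iterate with $N\le2L\Delta/j$ (Boumal, 2023). By Theorem 5.1, this inequality cannot exclude a Euclidean gradient of norm $r$ while $j\le\Delta\ell(r)/r^2$, whichever rule is used.

Call a rule **faithful** if $\inf\{N(x,t,y):|y|\ge\varepsilon\}>0$ for every $\varepsilon>0$. This says that approximate Riemannian stationarity implies approximate Euclidean stationarity.

**Corollary 5.2.** *For $n\ge2$, a faithful rule certifying $H_\ell$ exists if and only if $\ell(r)=O(1+r^2)$.*

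The limitation also applies to the iterates themselves.

**Corollary 5.3.** *In Theorem 5.1, suppose that $G$ is independent of $x$ and $t$. Let $r>0$ and $\Delta\ge4\Phi(r)$. There is a convex, $r$-Lipschitz, ℓ-smooth function $f$ with $f(0)-\min f=\Delta$ such that, for $g=g_f$, the iterates*
$$x_0=0,\qquad x_{j+1}=\operatorname{Exp}_{x_j}\big(-\eta_j\operatorname{grad}^gf(x_j)\big),\qquad0\le\eta_j\le2/L,$$
*satisfy $|\operatorname{grad}f(x_j)|=r$ for all $j\le\Delta\ell(r)/(8r^2)$.*

For $\ell=L_0+L_1r^\rho$ with $\rho>2$, the function $\Phi$ is bounded. Thus $r$ may grow while $\Delta\ge4\sup\Phi$ stays fixed, and at least $L_1\Delta r^{\rho-2}/8$ steps are needed. Up to a factor depending on $\rho$, this equals the corresponding term in the Euclidean upper bound of Tyurin (2025, Section 6.2).

## 6 LAYER-WISE SMOOTHNESS

Warped products give different layers different scales. It is natural to seek a version of (2) in which each layer is scaled according to its own gradient. The corresponding class is described by $H_\ell^{\rm lay}$. For $\ell=1+r$ and blocks of size one, this is, up to constants, the infinitesimal form of the condition of Liu et al. (2024).

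**Theorem 6.1.** *Let $b\ge2$, and let ℓ be unbounded with $\Lambda(\ell)<\infty$. No metric rule characterizes $H=H_\ell^{\rm lay}$. Moreover, no rule satisfying $cH(y)\preceq G\preceq CH(y)$, for constants $c,C>0$, certifies $H$.*

For bounded ℓ the Euclidean metric is a characterization. So among the functions ℓ allowed by Theorem 4.2, the layer-wise condition is Riemannian only when it reduces to classical smoothness.

## 7 CONCLUSION

In dimension at least two, the Riemannian description of $(L_0,L_1)$-smoothness extends to exactly the uniformly subquadratic functions ℓ. Faithful certification extends up to quadratic growth, while layer-wise $(L_0,L_1)$-smoothness has no characterization. These obstructions concern one local rule serving a whole function class. They leave room for metrics tailored to a particular objective, such as the network metrics of Flynn et al., and for retractions other than the exponential map.

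# Appendix

## A PROPERTIES OF METRIC RULES

Throughout this section $n\ge2$, and $H$ is $H_\ell$ or $H_\ell^{\rm lay}$. In particular, $H$ is continuous and $H\succeq\ell(0)I$.

**Lemma A.1.** *Given $\tau>0$, a symmetric matrix $A$ and symmetric tensors $D_3,\dots,D_{k+1}$, there is a smooth function $u$ supported in $\{|x|\le\tau\}$ with the following properties. At the origin, $u=0$, $\operatorname{grad}u=0$, $\operatorname{Hess}u=A$ and $\nabla^ju=D_j$. Everywhere, $|u|+|\operatorname{grad}u|\le\tau$, and $\operatorname{Hess}u$ is within $\tau$ of the segment $\{\theta A:0\le\theta\le1\}$.*

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\varepsilon\le1$, the function $\zeta(x)=\chi(\varepsilon\log(|x|/\delta))$ satisfies
$$|\operatorname{grad}\zeta|\le C\varepsilon/|x|,\qquad\|\operatorname{Hess}\zeta\|\le C\varepsilon/|x|^2.$$
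Hence the Hessian of $\frac12\zeta\,x^TAx$ is $\zeta A+O(\varepsilon\|A\|)$. Add $\zeta$ times the polynomial with the prescribed terms of degree at least three. This addition has $C^2$ norm $O(\delta)$. Choose $\varepsilon$ small, and then $\delta$ small. □

We call a translate of $u$ a *bump with Hessian $A$*.

**Proposition A.2.** *A rule that certifies $H$ depends only on $(x,t,y)$.*

*Proof.* By downward induction on the order, it suffices to show that a rule of order $k\ge2$ is independent of $D=D_k$. Fix the other arguments. By continuity we may assume $y\ne0$. Write $G=G(D)$, $v=G^{-1}y$ and $N=y\cdot v$.

Fix $D$ and $\xi\ne0$, and put $B=G'(D)[\xi^{\otimes k}]$. Adding a bump to an affine function gives a function with the chosen derivatives through order $k$ at $x$, and with $\nabla^{k+1}f(x)=s\,\xi^{\otimes(k+1)}$. Its constant $E_H$ is bounded independently of $s$.

At $x$, the metric does not depend on $s$, and the coefficient of $s$ in $\partial_ig$ is $\xi_iB$. Certification forces the coefficient of $s$ in (4) to vanish:
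$$\xi(Bv)^T+(Bv)\xi^T=(\xi\cdot v)B.\tag{8}$$
Multiplying by $v$ gives $v^TBv=0$, that is, $N'(D)[\xi^{\otimes k}]=0$. The tensors $\xi^{\otimes k}$ span the symmetric $k$-tensors, so $N$ is a positive constant.

Equation (8) also gives
$$e^TG'(D)[\xi^{\otimes k}]e=0\quad\text{whenever }e\cdot\xi=0,\tag{9}$$
first when $\xi\cdot v\ne0$, and then for all $\xi$ by continuity. Differentiate (9) twice in $D$ and use the symmetry of higher derivatives. The quadratic form $G'''(D)[\xi_1^{\otimes k},\xi_2^{\otimes k},\xi_3^{\otimes k}]$ vanishes on all three hyperplanes $\xi_i^\perp$. It is therefore zero when they are distinct, and always zero by continuity. Thus $G$ is a polynomial of degree at most two in $D$.

For $n\ge2$, the polynomial $\xi\cdot e$ is irreducible. It divides every polynomial vanishing on its real zero set, as one sees by dividing in the variable $\xi_1$. Apply this to (9) and its first derivative in $D$. Counting degrees gives a bilinear form $Q_1$ and a symmetric bilinear form $Q_2$ such that
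$$e^TG'(0)[\xi^{\otimes k}]e=(\xi\cdot e)\,Q_1(e,\xi^{\otimes(k-1)}),$$
$$\tfrac12e^TG''(0)[\xi^{\otimes k},\eta^{\otimes k}]e=(\xi\cdot e)(\eta\cdot e)\,Q_2(\xi^{\otimes(k-1)},\eta^{\otimes(k-1)}).$$
Let $De$ denote the contraction of $D$ with $e$. By linearity,
$$e^TG(D)e=Q(e,De),\qquad Q(e,P)=e^TG(0)e+Q_1(e,P)+Q_2(P,P).$$
For $e\ne0$, the map $D\mapsto De$ is onto the symmetric $(k-1)$-tensors, since it is directional differentiation of homogeneous polynomials. Hence $Q\ge0$, and $Q$ is a sum of squares of linear forms $w\cdot e+\langle q,P\rangle$.

Suppose one of these forms has $q\ne0$. For each $e\ne0$, the functional $D\mapsto\langle q,De\rangle$ is nonzero. By duality, every linear functional of $e$ can be written as $\langle q,De\rangle$ for some $D$. Given $s>0$, we can therefore choose $D$ with
$$w\cdot e+\langle q,De\rangle=s\,y\cdot e\quad\text{for all }e.$$
Then $G(D)\succeq s^2yy^T$. Evaluating at $v$ gives $N\ge s^2N^2$, which is false for large $s$. So every $q$ is zero, and $G$ is independent of $D$. □

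For a rule depending on $z=(x,t,y)$, formula (4) has the form
$$\operatorname{Hess}^gf=T_z(\operatorname{Hess}f)+W_z.$$
Here $T_z$ is a linear map on symmetric matrices, and $W_z$ collects the derivatives of $G$ in $x$ and $t$. Both are continuous in $z$. The map $T_z$ is unchanged if $x$ and $t$ are frozen in the rule.

**Lemma A.3.** *If $G$ certifies $H$ and $L=\sup\{R_G(f):E_H(f)\le1\}$, then for all $z$ and $A$,*
$$\|T_zA\|_{G(z)}\le L\|A\|_{H(y)}.\tag{10}$$
*If $G$ characterizes $H$, there is also a $\kappa>0$ such that for all $z$ and $A$,*
$$\|T_zA\|_{G(z)}\ge\kappa\|A\|_{H(y)}.\tag{11}$$
*If (6) holds, both inequalities hold with the constants of (6).*

*Proof.* Testing affine functions gives $\omega:=\sup_z\|W_z\|_{G(z)}\le L$. Let $f_\tau$ be the affine function with data $z$, plus a bump at $x$ with Hessian $A$. Continuity and Lemma A.1 give
$$\lim_{\tau\to0}E_H(f_\tau)=\|A\|_H,\qquad R_G(f_\tau)\ge\|T_zA+W_z\|_G,\qquad\limsup_{\tau\to0}R_G(f_\tau)\le\|T_zA\|_G+\omega.$$
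If $\|A\|_H<1$, applying the first two relations to $\pm A$ gives $\|W_z\pm T_zA\|_G\le L$. This proves (10).

If $\|T_zA\|_G\le1$, then $R_G(f_\tau)\le L+2$ for small $\tau$. For a characterizing rule, this bounds $\|A\|_H$ by a constant independent of $z$, proving (11).

Under (6) we have $\omega=0$, and the same three relations give the last assertion. □

From now on, freeze $x,t$ and regard the following as functions of $y$:
$$v=G^{-1}y,\qquad N=y\cdot v,\qquad m=\sqrt{\det G},\qquad X=mv,\qquad\varphi=y^TH^{-1}y.$$
We write $\nabla N$ and $DX$ for derivatives in $y$. Every metric satisfies
$$\operatorname{Hess}^gf[\operatorname{grad}^gf,\cdot\,]=\tfrac12d\,|\operatorname{grad}^gf|_g^2,\qquad\Delta_gf=\frac{\operatorname{div}(\sqrt{\det g}\,\operatorname{grad}^gf)}{\sqrt{\det g}}.$$
For the frozen rule, the chain rule turns these identities into
$$(TA)v=\tfrac12A\nabla N,\qquad\operatorname{tr}(G^{-1}\,TA)=m^{-1}\operatorname{tr}(DX\,A).\tag{12}$$
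In particular, (10) implies
$$|\operatorname{tr}(DX\,A)|\le nLm\|A\|_H.\tag{13}$$

**Lemma A.4.** *Under (10) and (11), for every $y\ne0$,*
$$2\kappa\sqrt\varphi\le|\nabla N|_H\le2L\sqrt\varphi,\tag{14}$$
$$\frac{\kappa^2}{L^2}\frac\varphi N\,H\preceq G\preceq\frac{L^2}{\kappa^2}\frac\varphi N\,H.\tag{15}$$

*Proof.* By (11), $T$ is injective, hence bijective. The image under $T$ of $\{\|A\|_H\le1\}$ therefore lies between the $\|\cdot\|_G$ balls of radii $\kappa$ and $L$.

Apply $B\mapsto Bv/\sqrt N$ to these three sets. For any vector $w$, the products $Ew$ with $E$ symmetric and $\|E\|\le1$ fill the ball of radius $|w|$. Together with $|v|_G=\sqrt N$ and (12), this gives
$$\{w:|w|_{G^{-1}}\le\kappa\}\subseteq\{w:|w|_{H^{-1}}\le\theta\}\subseteq\{w:|w|_{G^{-1}}\le L\},\qquad\theta=\frac{|\nabla N|_H}{2\sqrt N}.$$
Equivalently, $\kappa^2H^{-1}\preceq\theta^2G^{-1}\preceq L^2H^{-1}$. Evaluating at $y$ proves (14). Inverting the matrices and substituting (14) proves (15). □

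**Lemma A.5.** *If $H=H_\ell$ and (10) holds, then $\min_{|y|=r}N\le\frac n{n-1}Lr^2/\ell(r)$ for every $r>0$.*

*Proof.* On the sphere $S$ of radius $r$, let $P=I-yy^T/r^2$. Then $\|P\|_H=1/\ell(r)$, and $\operatorname{tr}(DX\,P)$ is the tangential divergence of $X$. The divergence of the tangential part of $X$ integrates to zero. The normal part contributes $(n-1)X\cdot y/r^2$. Since $X\cdot y=mN$, inequality (13) gives
$$\frac{n-1}{r^2}\int_SmN=\int_S\operatorname{tr}(DX\,P)\le\frac{nL}{\ell(r)}\int_Sm.$$
The claim follows because $m>0$. □

## B PROOFS FOR SECTION 4

In this section $H=H_\ell$.

### B.1 The lower bound, and (i) ⇒ (iii)

Assume (10) and (11). Inequality (14) reads
$$\frac{2\kappa|y|}{\ell(|y|)}\le|\nabla N(y)|\le\frac{2L|y|}{\ell(|y|)}.\tag{16}$$
Any two points of the sphere $|y|=r$ are joined by an arc of length at most $\pi r$. By Lemma A.5 and (16),
$$\max_{|y|=r}N\le2(1+\pi)Lr^2/\ell(r).\tag{17}$$

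Fix $0<c<2\kappa$ and $0<r_0<r$, and maximize
$$F(y)=N(y)-c\max\{\Phi(|y|)-\Phi(r_0),0\}$$
over $|y|\le r$. The maximum is positive, so it is not attained at $0$. At any other interior point, the one-sided derivative of $F$ along $\nabla N/|\nabla N|$ is at least $(2\kappa-c)|y|/\ell(|y|)>0$. Thus the maximum is attained on the sphere, at a point where $N>c(\Phi(r)-\Phi(r_0))$.

Letting $r_0\downarrow0$ and $c\uparrow2\kappa$ gives $\max_{|y|=r}N\ge2\kappa\Phi(r)$. Comparison with (17) yields
$$\Lambda\le(1+\pi)L/\kappa.$$
By Lemma A.3, this proves both (i) ⇒ (iii) and the lower bound on distortion.

### B.2 The construction, and Proposition 4.3

Choose a smooth non-decreasing $\tilde\ell$, constant near zero, with $\ell\le\tilde\ell\le\frac54\ell$. To obtain one, let $q=\sqrt{5/4}$ and let $r_j$ be the first point at which $\ell=q^j\ell(0)$. Set $\tilde\ell=q^{j+1}\ell(0)$ near $r_j$, and interpolate smoothly and monotonically. If there is a last $r_j$, keep $\tilde\ell$ constant after it.

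Define
$$a(r)=\frac{r^2}{2\int_0^rs\,ds/\tilde\ell(s)},\qquad\beta(r)=1-\frac{ra'(r)}{2a(r)}=\frac{a(r)}{\tilde\ell(r)}.$$
The function $a$ is constant near zero, so $G=a(|y|)I$ is smooth. Monotonicity gives $\ell(0)\le a\le\tilde\ell$. Hence the metrics are complete and $0<\beta\le1$. If $\Lambda<\infty$, then also
$$a\ge\frac{r^2}{2\Phi}\ge\frac{\ell}{2\Lambda}.$$

At $y=0$ we have $TA=A$. For $y=ru$ with $|u|=1$ and $r>0$, apply (5) with $h=\frac12\log a(|\operatorname{grad}f|)$. Then $\operatorname{grad}h=(1-\beta)Au/r$, and
$$TA=A-(1-\beta)Z,\qquad Z=Auu^T+uu^TA-(u^TAu)I.\tag{18}$$
As in the proof of Flynn et al., $\|Z\|\le|Au|$. Indeed, write $Au=\alpha u+w$ with $w\perp u$. The eigenvalues of $Z$ have modulus $|Au|$ on $\operatorname{span}\{u,w\}$, and equal $-\alpha$ on its orthogonal complement.

It follows that $\|TA\|\le2\|A\|$. Since $Zu=Au$, we also have $(TA)u=\beta Au$, and so
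$$\|A\|\le\|TA\|+(1-\beta)|Au|\le\|TA\|/\beta.$$
Dividing by $a$ gives
$$\frac45\frac{\|A\|}\ell\le\frac{\|A\|}{\tilde\ell}\le\|TA\|_G\le\frac{2\|A\|}a\le4\Lambda\frac{\|A\|}\ell.$$
Thus (iii) implies (6) with distortion $5\Lambda$, and hence (i) and (ii).

When $n=1$, we have $Z=A$ and $\|TA\|_G=|A|/\tilde\ell$, whatever the value of $\Lambda$. This proves Proposition 4.3.

### B.3 Proof of (ii) ⇒ (i)

Let $f_0(x)=\sum_i\psi(x_i)$, where $\psi'(s)=s\sin\log(1+s^2)$. Then $\|\operatorname{Hess}f_0\|\le3$, and $\psi'$ takes every real value on every half-line. Given any sequence $y_j\in\mathbb R^n$, we can therefore find points $p_j$, at mutual distance at least $3$, with $\operatorname{grad}f_0(p_j)=y_j$.

Suppose the rule in (ii) does not certify $H$. Then there are functions $f_j$ with $E_H(f_j)\le K$, and points $q_j$ at which their Riemannian Hessians have norm at least $j$. Take $y_j=\operatorname{grad}f_j(q_j)$.

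Add disjoint bumps to $f_0$ so that the derivatives of orders $1,\dots,k+1$ at $p_j$ agree with those of $f_j$ at $q_j$. If the bump parameters $\tau_j$ are small enough, the resulting smooth function $f$ has
$$E_H(f)\le K+6/\ell(0)+1.$$
Since the rule ignores $x$ and $t$, we also have $R_G(f)=\infty$. This contradicts (ii).

So $G$ certifies $H$. By Proposition A.2 it depends only on $y$, whence $W=0$, and (10) holds by Lemma A.3.

If (11) fails for every $\kappa>0$, choose $y_j,A_j$ with $\|T_{y_j}A_j\|_G\le1$ and $\|A_j\|_H\ge j$. Add to $f_0$ a bump with Hessian $A_j$ at each corresponding $p_j$. For small enough $\tau_j$, the result has $R_G\le3L/\ell(0)+2$ and $E_H=\infty$, again contradicting (ii). Therefore (10) and (11) both hold. Since $W=0$, they imply (6).

### B.4 Proof of (iii) ⇔ (iv)

Under (iii),
$$\frac{r^2}{2\ell(r)}\le\Phi(r)\le\frac{\Lambda r^2}{\ell(r)}=\Lambda r\Phi'(r).\tag{19}$$
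Integrating $\Phi'/\Phi\ge1/(\Lambda r)$ gives $\Phi(\lambda r)\ge\lambda^{1/\Lambda}\Phi(r)$. In particular, $\Phi$ is unbounded. Substituting (19) gives
$$\ell(\lambda r)\le2\Lambda\,\lambda^{2-1/\Lambda}\ell(r).$$
Conversely, (iv) gives $\ell(r)/\ell(s)\le C(r/s)^{2-\delta}$ for $s\le r$. Integrating in (3) yields $\Lambda\le C/\delta$. This completes the proof of Theorem 4.2. □

## C PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* Combine Proposition A.2, Lemma A.3 and Lemma A.5. □

*Proof of Corollary 5.2.* For a faithful certifying rule, Theorem 5.1 bounds $r^2/\ell(r)$ away from zero on $[1,\infty)$.

Conversely, take $G=(1+|y|^2)I$. Formula (18) holds with $\beta=1/(1+r^2)$, so $\|TA\|_G\le2\|A\|/(1+r^2)$. This rule certifies $H_\ell$ whenever $\ell=O(1+r^2)$. It is faithful because $N=r^2/(1+r^2)$. □

*Proof of Corollary 5.3.* By Theorem 5.1, choose $y$ with $|y|=r$ and $N(y)\le2Lr^2/\ell(r)$. With $\tilde\ell$ as in Section B.2, let $p:[0,S]\to[0,r]$ solve $p'=\frac45\tilde\ell(p)$, $p(0)=0$, where $S$ is the time at which $p$ reaches $r$. Then $p'\le\ell(p)$ and $\int_0^Sp\le\frac54\Phi(r)$.

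Let $\theta$ be a mollification of $s\mapsto\min\{\max\{s,0\},S\}$ by a kernel supported in $[-\delta,\delta]$, and set
$$\psi(s)=\int_{-\infty}^sp(\theta(\sigma))\,d\sigma.$$
This function is smooth, with $\min\psi=0$, $0\le\psi'\le r$ and $0\le\psi''\le\ell(\psi')$. Its slope is $r$ on $[S+\delta,\infty)$. For small $\delta$ we have $\psi(S+\delta)<2\Phi(r)\le\Delta/2$.

Let $f(x)=\psi(s_0+y\cdot x/r)$, where $\psi(s_0)=\Delta$. On a neighborhood of the half-space $\{f\ge\Delta/2\}$, the gradient is $y$. The metric is constant there, so its geodesics are straight lines. A step within this half-space lowers $f$ by
$$\eta_jN(y)\le4r^2/\ell(r).$$
Hence the iterates remain in the half-space for all $j\le\Delta\ell(r)/(8r^2)$. □

## D PROOFS FOR SECTION 6

*Proof of Theorem 6.1.* Let $H=H_\ell^{\rm lay}$. We first show that a characterizing rule is comparable to $H$. We then show that no comparable rule certifies $H$.

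**Comparability.** Set $J(y)=\sum_i\Phi(|y_i|)$. This function is $C^1$, with $\nabla J=H^{-1}y$. By Section B.4, it tends to infinity as $|y|\to\infty$ and satisfies $\varphi/2\le J\le\Lambda\varphi$.

Suppose $G$ characterizes $H$. Cauchy–Schwarz and (14) give, for $s>0$,
$$\frac d{ds}N(sy)\le\frac{2L\varphi(sy)}s=2L\frac d{ds}J(sy).$$
Thus $N\le2LJ$.

For a lower bound, fix $y^*$ and $0<c<2\kappa$. The function $N+c\,|J-J(y^*)|$ attains its minimum on $\mathbb R^n$. At $y\ne0$, its one-sided derivative along $-H\nabla N$ is at most
$$-|\nabla N|_H^2+c\sqrt\varphi\,|\nabla N|_H,$$
which is negative by (14). The minimum is therefore at $0$, and comparison with $y^*$ gives $cJ(y^*)\le N(y^*)$.

Hence $\kappa\varphi\le N\le2L\Lambda\varphi$. By (15), $G$ is bounded above and below by constant multiples of $H$.

**Failure of certification.** Now let $G$ be any certifying rule comparable to $H$. Choose unit vectors $e_1,e_2$ in the first and second blocks, and consider the rectangle
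$$y=s_1e_1+s_2e_2,\qquad M\le s_1\le2M,\quad0\le s_2\le d.$$
Put $K=M^2/\ell(M)$ and $\mu=\ell(M)^{n_1/2}$. By (19), $K\to\infty$ as $M\to\infty$. Below, $M$ is large in terms of $d$. The constants in $\asymp$ and $O(\cdot)$ are independent of $M$ and $d$, while those in $O_d(\cdot)$ may depend on $d$.

Condition (iv) gives $\ell(s_1)\asymp\ell(M)$. On the rectangle we therefore have
$$N\asymp\varphi\asymp K,\qquad m\asymp\mu\,\ell(s_2)^{n_2/2}.$$
Since $\ell(0)|v|^2\le|v|_H^2\asymp N$, we have $v\cdot e_2=O(\sqrt K)$. The identity $s_1\,v\cdot e_1+s_2\,v\cdot e_2=N$ then shows that $v\cdot e_1$ is positive and comparable to $K/M$. Writing $X_i=X\cdot e_i$, we obtain
$$X_1\asymp\mu\,\ell(s_2)^{n_2/2}\,K/M,\qquad X_2=O_d(\mu\sqrt K).\tag{20}$$

Apply (13) to $A=e_1e_2^T+e_2e_1^T$, for which
$$\|A\|_H=(\ell(s_1)\ell(s_2))^{-1/2}=O(\sqrt K/M).$$
This gives
$$\partial_{s_2}X_1+\partial_{s_1}X_2=O_d(\mu\sqrt K/M).$$
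Integrating over the rectangle and using the bound on $X_2$ in (20),
$$\int_M^{2M}\big(X_1(s_1,d)-X_1(s_1,0)\big)\,ds_1=O_d(\mu\sqrt K).$$
By (20), the left side is at least $\mu K\,(c_1\ell(d)^{n_2/2}-c_2)$, where $c_1,c_2>0$ are independent of $M$ and $d$. Since ℓ is unbounded, we may fix $d$ so that the last factor is at least one. Then $K=O_d(\sqrt K)$ as $M\to\infty$, a contradiction. □
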